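# Semi-Supervised Learning with Persistent Pseudo Labels: The Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how fast a classifier can be trained on pseudo labels that are steered by the gradient of the labeled loss. The meta-gradient algorithm of Zhang et al. (2021) brings the squared norm of this gradient below $\epsilon$ in $O(1/\epsilon^2)$ steps. We find that it is slowed down by resetting the pseudo labels at every step. We therefore keep the pseudo labels between steps, and prove a rate of $O(1/\epsilon)$ under the same assumptions, with monotone descent preserved. The analysis extends to noisy labeled gradients and to unlabeled sets that do not contain the labeled data. We also prove three tight lower bounds for zero-respecting optimizers. The original algorithm needs $\Omega(1/\epsilon^2)$ steps for any learning rates or momentum, its multi-step variants need $\Omega(1/\epsilon^{3/2})$, and every pseudo-label method needs $\Omega(1/\epsilon)$.

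## 1 Introduction

Annotations are expensive, while raw examples are often plentiful. Many semi-supervised learning methods therefore assign pseudo labels to the unlabeled examples and train on them. Zhang et al. (2021) choose these labels by meta-learning. Each step of their algorithm sets the pseudo labels to the current predictions, moves them once along the meta-gradient of the labeled loss $G$, and updates the model. Their main theorem assumes that $G$ is smooth, the Jacobian of the classifier is bounded, and the unlabeled set contains the labeled inputs. It gives

$$\min_{1\le t\le T}\mathbb E\|\nabla G(\theta_t)\|^2\le C/\sqrt T .$$

This guarantee uses the exact gradient of $G$, with which gradient descent attains $O(1/T)$. The gap arises because one meta-gradient step passes $\nabla G$ to the model through a matrix $J^\top J$ that may be badly conditioned. The pseudo labels are then discarded.

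To close the gap, we regard the choice of pseudo labels as one online regression problem that lasts for the whole of training. The Jacobian may change arbitrarily between rounds, but in a suitable parameterization the problem has a *fixed* exact solution. The total squared error in transmitting $\nabla G$ is therefore bounded independently of $T$, which gives the rate $O(1/T)$.

Table 1 summarizes the results. Its first row shows that a change of algorithm is necessary, since no sharper analysis of the original can improve its exponent.

**Table 1:** Steps needed to reach $\|\nabla G\|^2\le\epsilon$. The classes are defined in Section 3.4.

| Pseudo labels | Upper bound | Lower bound (Theorem 4) |
|---|---|---|
| Reset, one meta-gradient step | $O(\epsilon^{-2})$ (Zhang et al., 2021) | $\Omega(\epsilon^{-2})$ |
| Reset, many meta-gradient steps | $O(\epsilon^{-3/2})$ (Section 3.4) | $\Omega(\epsilon^{-3/2})$ |
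| Unrestricted, including persistent | $O(\epsilon^{-1})$ (Theorem 2) | $\Omega(\epsilon^{-1})$ |

## 2 Related Work

**Meta-Learned Labels and Weights.** Ren et al. (2018) reweight examples by differentiating through one gradient step, and give an $O(1/\epsilon^2)$ rate. Zhang et al. (2021) obtain the same rate for pseudo labels. For related schemes, Wang et al. (2020) state asymptotic convergence and Zhou et al. (2022) show monotone descent. Shu et al. (2019) and Sun et al. (2026) give $O(1/\epsilon^2)$ bounds for the gradient with respect to a meta-network. We know of no earlier improvement on $O(1/\epsilon^2)$ in the setting of Zhang et al.

**Gradient Matching.** The closest algorithm to ours is label gradient alignment (Jackson and Schulman, 2019). It stores imputed labels and trains them to match the labeled gradient, and our algorithm is a variant of it. Stored labels also appear in Laine and Aila (2017) and Vyas et al. (2020). Mixing a label with the current prediction goes back to Reed et al. (2015). Killamsetty et al. (2021) bound optimization error in terms of gradient-matching errors. Our contribution is the proof that, with the parameterization below and one label update per round, the squared errors are summable for nonconvex models.

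**Online Learning and Lower Bounds.** The potential argument in Lemma 1 is that of Cesa-Bianchi et al. (1996) for online least squares. Jiang et al. (2023) use online learning in a similar way to control Hessian approximations. Our hard loss is a block version of the function of Carmon et al. (2020), and the $\Omega(1/\epsilon)$ bound is essentially theirs. Tridiagonal chains are classical (Nesterov, 2004), and Li et al. (2021) nest them in nonconvex chains. For the two stronger lower bounds, we use the theorem of Nash (1956) to prescribe $G$ and $J^\top J$ simultaneously.

## 3 Proposed Algorithm

Let $\mathcal D^l=\{(x_k^l,y_k)\}_{k=1}^{N^l}$ and $\mathcal D^u=\{x_i^u\}_{i=1}^{N^u}$ be the labeled and unlabeled sets. Labels and predictions $f(x;\theta)$ lie in the probability simplex $\Delta_K\subset\mathbb R^K$. Write $f_i(\theta)=f(x_i^u;\theta)$, and let $J_i(\theta)$ be its Jacobian. As in the proof of the rate in Zhang et al. (2021), we use the squared loss:

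$$\mathcal L(x,y;\theta)=\|f(x;\theta)-y\|^2,\qquad G(\theta)=\frac1{N^l}\sum_{k=1}^{N^l}\mathcal L(x_k^l,y_k;\theta).$$

Vector norms are Euclidean and matrix norms are spectral. Appendix A lists the notation.

### 3.1 Learning Persistent Pseudo Labels

Each unlabeled example carries a memory $q_i=(q_{i,0},\dots,q_{i,K})\in\Delta_{K+1}$. Its pseudo label is

$$\widehat y_i=A_i(\theta)q_i,\qquad A_i(\theta)=[\,f_i(\theta),\ I_K\,].$$

Thus $q_{i,0}$ is the weight of the current prediction, and $\widehat y_i$ is always a probability vector. The gradient of the unlabeled loss, with the pseudo labels held fixed and scaled by a constant $\rho>0$, is

$$p(\theta,q)=\frac{2\rho}{N^u}\sum_{i=1}^{N^u}J_i(\theta)^\top\big(f_i(\theta)-A_i(\theta)q_i\big).\tag{1}$$

The meta-objective is the labeled loss after one step, $G(\theta-\eta\,p(\theta,q))$.

### 3.2 Quadratic Approximation

Suppose $\nabla G$ is $L_0$-Lipschitz and $0<\eta\le1/L_0$. With $g=\nabla G(\theta)$, every vector $p$ satisfies

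$$G(\theta-\eta p)\le G(\theta)-\eta\langle g,p\rangle+\frac\eta2\|p\|^2=G(\theta)-\frac\eta2\|g\|^2+\frac\eta2\|p-g\|^2.\tag{2}$$

We train the memory on this upper bound. With $r=p(\theta,q)-g$, the gradient of $\frac12\|r\|^2$ with respect to $q_i$ is

$$\nabla q_i=-\frac{2\rho}{N^u}A_i(\theta)^\top J_i(\theta)\,r.\tag{3}$$

If every $q_i$ equals $(1,0,\dots,0)$, then $r=-g$, and $-J_ir$ is the meta-gradient of Zhang et al. up to a positive factor.

> **Algorithm 1: Meta-Learning with Persistent Pseudo Labels**
>
> **Input:** initial parameters $\theta_1$, learning rate $\eta$, meta learning rate $\beta$, scale $\rho$.
>
> Set $q_i=(1,0,\dots,0)$ for all $i$. For rounds $t=1,2,\dots$:
>
> 1. Compute $g_t=\nabla G(\theta_t)$.
> 2. Compute $p_t=p(\theta_t,q)$ and $r_t=p_t-g_t$.
> 3. Replace each $q_i$ by the Euclidean projection of $q_i-\beta\nabla q_i$ onto $\Delta_{K+1}$, using (3) at $(\theta_t,r_t)$.
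> 4. If $\|r_t\|<\|g_t\|$, accept $\theta_{t+1}=\theta_t-\eta p_t$. Otherwise set $\theta_{t+1}=\theta_t$.

The true labels enter only through $\nabla G$, as in the original algorithm. In particular, Algorithm 1 is not told which unlabeled examples, if any, also occur in $\mathcal D^l$.

### 3.3 Mini-Batch Training Protocol

For a fair comparison we count *steps*, each of which processes one unlabeled mini-batch of size $B^u$. A round makes two sweeps over $\mathcal D^u$, each of $m$ steps. The first accumulates (1) by back-propagation, and the second evaluates the Jacobian-vector products in (3). One step of the original algorithm performs both operations on its batch and also computes $\nabla G$.

We allow either of two samplers.

- **Sampling without replacement.** Here $m=\lceil N^u/B^u\rceil$.
- **I.i.d. batches from any distribution.** As in Zhang et al., labeled inputs that belong to $\mathcal D^u$ are drawn with positive probability. Delete the examples that are never drawn, and let $\pi>0$ be the least probability that a remaining example is in a batch. Take $m=\lceil\pi^{-1}\log(4N^u)\rceil$ and use each example at its first appearance in a sweep. If either sweep misses an example, discard the attempt and repeat the round. Discarded steps are counted.

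### 3.4 Convergence Analysis

We use the two conditions of Zhang et al. (2021):

- **(i)** $\nabla G$ is $L_0$-Lipschitz.
- **(ii)** $\|J_i(\theta)\|\le M$ for all $i$ and $\theta$.

Write the meta learning rate as $\beta=\tau N^u/(8\rho^2M^2)$ with $0<\tau\le\frac12$. The proofs are in Appendices B and C.

**Theorem 1.** *Assume (i) and $0<\eta\le1/L_0$. Every round of Algorithm 1 satisfies*

$$G(\theta_{t+1})\le G(\theta_t)-\frac\eta2\max\{\|g_t\|^2-\|r_t\|^2,\ 0\}.$$

*Hence $G$ never increases, and it decreases strictly whenever the update is accepted.*

**Theorem 2.** *Assume (i), (ii) and $\mathcal D^l\subseteq\mathcal D^u$. Take $\eta=1/L_0$, $\tau=\frac12$ and $\rho=N^u/N^l$. Then*

$$\sum_{t=1}^\infty\|\nabla G(\theta_t)\|^2\le C:=2L_0G(\theta_1)+32M^2\frac{N^u}{N^l},$$

*so $\nabla G(\theta_t)\to0$. Let $\vartheta_n$ be the parameters held during mini-batch step $n$. For either sampler and every $T$,*

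$$\min_{1\le n\le T}\mathbb E\|\nabla G(\vartheta_n)\|^2\le\frac{4mC}{T}.$$

*Thus $O(1/\epsilon)$ steps suffice.*

The next theorem drops both the inclusion and the exact labeled gradient. Fix any weights $w_i\in[0,\rho]$ and labels $y_i^*\in\Delta_K$, which the algorithm does not know, and put

$$G^*(\theta)=\frac1{N^u}\sum_iw_i\,\mathcal L(x_i^u,y_i^*;\theta),\qquad W=\frac1{N^u}\sum_iw_i^2,\qquad\delta_t=\nabla G^*(\theta_t)-\nabla G(\theta_t).$$

**Theorem 3.** *Let $G\ge0$ be any function satisfying (i). Assume (ii) and take $\eta=1/L_0$. Suppose Algorithm 1 uses an estimate $\widehat g_t$ in place of $g_t$ whose conditional mean given the past is $g_t$, with conditional mean squared error at most $\sigma^2$. If $\sigma>0$, let line 4 always accept. Then, after $R$ rounds,*

$$\frac1R\sum_{t=1}^R\mathbb E\|\nabla G(\theta_t)\|^2\le\frac{2L_0G(\theta_1)+16M^2W/\tau}{R}+\tau\sigma^2+\frac2R\sum_{t=1}^R\mathbb E\|\delta_t\|^2.$$

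The lower bounds hold even without sampling noise. Let $\mathcal D^l$ and $\mathcal D^u$ consist of the same single example, with prediction $f(\theta)$, Jacobian $J(\theta)$ and label $y$, and start from $\theta_1=0$. A step chooses a point $\theta$ and a pseudo label $f(\theta)-u$, and back-propagates to obtain $2J(\theta)^\top u$.

Call a vector *reachable* if it vanishes in every coordinate in which all these back-propagated vectors have so far vanished. A *pseudo-label method* takes its steps at reachable points and outputs a reachable point. This is the zero-respecting condition of Carmon et al. (2020), applied to the pseudo-label gradients. It permits arbitrary learning rates, line searches, momentum, weight decay and Adam. We distinguish three classes.

- **(a) One-step methods:** $u$ is a multiple of $J(\theta)\nabla G(\theta)$. This class contains Algorithm 1 of Zhang et al.
- **(b) Resetting methods:** $u=J(\theta)v$, where $v$ lies in the span of the reachable vectors and the gradients of $G$ at reachable points. This permits any number of meta-gradient steps, with momentum, starting from the current prediction.
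- **(c) Unrestricted methods:** $u$ is arbitrary. This class contains our algorithm.

**Theorem 4.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $a=2,\ \frac32,\ 1$ for classes (a), (b), (c), respectively. For each class there are a $C^\infty$ classifier and a one-hot label, satisfying (i) and (ii) with $L_0=M=1$, such that every point reachable in at most $c\,\epsilon^{-a}$ steps of that class has $\|\nabla G\|^2>\epsilon$.*

**Remarks.**

(1) In Theorem 3, take $\rho=w_i=1$ and let $y_i^*$ be the hidden true labels. Then $W=1$, and $\delta_t$ is the difference between the fully supervised gradient and the labeled gradient. With exact gradients, the rate is $O(1/R)$ up to this discrepancy. Some such term is needed without the inclusion, because the unlabeled Jacobians could all vanish. With the inclusion, the weights used for Theorem 2 give $\delta_t=0$, and $\tau=1/(2\sqrt R)$ yields $O(1/\sqrt R)$ from noisy labeled gradients.

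(2) For a softmax classifier with the Kullback–Leibler loss on both sets, the gradient of the loss is $Z^\top(f-y)$, where $Z$ is the Jacobian of the logits. Theorems 1–3 then hold with $J_i$ replaced by $Z_i/2$.

(3) The constant in Theorem 2 grows with $N^u$, so the older bound can be smaller over short horizons. However, Lemma 1 allows any sequence of parameters, and both algorithms are monotone. Alternating $2m$ steps of each therefore retains both guarantees up to constant factors.

(4) The exponent for class (b) is attained. At fixed $\theta$, the convex, 1-smooth function $\frac12\|J^\top u-g\|^2$ vanishes at $u^*=2(f-y)$, and $\|u^*\|^2\le8$. Starting from zero, $n$ accelerated gradient steps bring it below $2\|u^*\|^2/(n+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). These steps belong to class (b). Taking $n=\lceil8/\sqrt\epsilon\,\rceil$ gives $\|J^\top u-g\|^2\le\epsilon/2$, so $O(1/\epsilon)$ parameter updates suffice by (2).

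(5) Persistence alone separates (c) from (b). On one example, the proof of Theorem 2 still works if we start from $\widehat y=f(\theta_1)$ and replace the simplex constraint on $q$ by $q_0=0$. The method then just stores an unconstrained pseudo label.

(6) Theorem 4 holds for every run, so it covers randomized methods in each class. The parameter dimension of its instances grows as $\epsilon\to0$, as does $K$ in (a) and (b). The upper bounds in Table 1 depend on neither quantity.

## 4 Conclusion

In this work, we improve the convergence rate of meta-learned pseudo labels from $O(1/\epsilon^2)$ to $O(1/\epsilon)$ by keeping the labels between steps, at a storage cost of $K+1$ numbers per unlabeled example. The new exponent is optimal among zero-respecting pseudo-label methods, and resetting methods cannot attain it. The results concern stationarity of the labeled loss. We report no experiments, and we do not claim that the dependence on $N^u$ is optimal.

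## References

- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
- J. Jackson and J. Schulman. Semi-supervised learning by label gradient alignment. arXiv:1902.02336, 2019.
- R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.
- K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer. Grad-Match: gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.
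- S. Laine and T. Aila. Temporal ensembling for semi-supervised learning. *ICLR*, 2017.
- H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
- J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 1956.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Reed et al. Training deep neural networks on noisy labels with bootstrapping. *ICLR Workshop*, 2015.
- M. Ren, W. Zeng, B. Yang, and R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.
- J. Shu et al. Meta-Weight-Net: learning an explicit mapping for sample weighting. *NeurIPS*, 2019.
- H. Sun et al. Variational rectification inference for learning with noisy labels. arXiv:2603.17255, 2026.
- N. Vyas, S. Saxena, and T. Voice. Learning soft labels via meta learning. arXiv:2009.09496, 2020.
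- Y. Wang, J. Guo, S. Song, and G. Huang. Meta-Semi: a meta-learning approach for semi-supervised learning. arXiv:2007.02394, 2020.
- X.-Y. Zhang, T. Xiao, H. Jia, M.-M. Cheng, and M.-H. Yang. Semi-supervised learning with meta-gradient. *AISTATS*, 2021. arXiv:2007.03966.
- Y. Zhou et al. L2B: learning to bootstrap robust models for combating label noise. arXiv:2202.04291, 2022.

## A Table of Notations

| Symbol | Description |
|---|---|
| $f_i,\ J_i$ | Prediction and Jacobian on the $i$-th unlabeled example |
| $q_i,\ \widehat y_i$ | Memory and pseudo label of that example |
| $g_t,\ p_t,\ r_t$ | Labeled gradient, scaled pseudo-label gradient, and $p_t-g_t$ |
| $G^*,\ W,\ \delta_t$ | Comparison loss, its mean squared weight, and $\nabla G^*(\theta_t)-g_t$ |
| $\eta,\ \beta,\ \rho$ | Learning rate, meta learning rate, and scale |
| $\tau$ | Normalized meta learning rate $8\rho^2M^2\beta/N^u$ |
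| $m,\ T,\ R$ | Steps per sweep, number of steps, and number of rounds |

## B Convergence Analysis of Persistent Pseudo Labels

### B.1 Lemma of Cumulative Mismatch

Throughout, $r_t=p_t-g_t$ is defined with the exact gradient, and $\widehat r_t=p_t-\widehat g_t$ is the vector used in line 3.

**Lemma 1.** *Assume (ii) and the noise condition of Theorem 3. Let $(\theta_t)$ be any sequence in which $\theta_t$ is chosen before $\widehat g_t$ is drawn. Then*

$$\sum_{t=1}^R\mathbb E\|r_t\|^2\le\frac{16M^2W}{\tau}+\tau\sigma^2R+2\sum_{t=1}^R\mathbb E\|\delta_t\|^2.$$

*Proof.* Let $q^t$ be the whole memory at the start of round $t$, and define

$$q_i^*=\Big(1-\frac{w_i}\rho,\ \frac{w_i}\rho\,y_i^*\Big)\in\Delta_{K+1}.$$

For every $\theta$ we have $f_i-A_iq_i^*=(w_i/\rho)(f_i-y_i^*)$. Therefore

$$p(\theta,q^*)=\nabla G^*(\theta)\quad\text{for every }\theta,\qquad\|q^1-q^*\|^2\le\frac{2N^uW}{\rho^2}=\frac{16\beta M^2W}{\tau}.\tag{4}$$

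The map $p(\theta_t,\cdot)$ is affine, and $\nabla q^t$ is the transpose of its linear part applied to $\widehat r_t$. Hence

$$\langle\nabla q^t,q^t-q^*\rangle=\langle\widehat r_t,\ p_t-\nabla G^*(\theta_t)\rangle=\langle\widehat r_t,\ r_t-\delta_t\rangle.$$

Since $A_iA_i^\top=f_if_i^\top+I\preceq2I$, we also have

$$\|\nabla q^t\|^2\le\frac{8\rho^2M^2}{N^u}\|\widehat r_t\|^2=\frac\tau\beta\|\widehat r_t\|^2.$$

Let $\mathbb E_t$ denote expectation given the past, which determines $r_t$ and $\delta_t$. Then $\mathbb E_t\widehat r_t=r_t$ and $\mathbb E_t\|\widehat r_t\|^2\le\|r_t\|^2+\sigma^2$. Projection does not increase the distance to $q^*$, so

$$\begin{aligned}\mathbb E_t\|q^{t+1}-q^*\|^2-\|q^t-q^*\|^2&\le-2\beta\|r_t\|^2+2\beta\langle r_t,\delta_t\rangle+\beta\tau(\|r_t\|^2+\sigma^2)\\&\le-\beta\|r_t\|^2+2\beta\|\delta_t\|^2+\beta\tau\sigma^2.\end{aligned}$$

The last line uses $\tau\le\frac12$ and $2\langle r,\delta\rangle\le\frac12\|r\|^2+2\|\delta\|^2$. Take expectations, sum over $t$, divide by $\beta$, and apply (4). ∎

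### B.2 Proof of Theorem 1

If $\|r_t\|<\|g_t\|$, the claim is (2) with $p=p_t$. Otherwise $\theta_{t+1}=\theta_t$ and the maximum is zero. ∎

### B.3 Proof of Theorem 2

By Theorem 1,

$$\|g_t\|^2\le2L_0\big(G(\theta_t)-G(\theta_{t+1})\big)+\|r_t\|^2.\tag{5}$$

Give each labeled input in $\mathcal D^u$ its true label and the weight $w_i=N^u/N^l=\rho$. Give all other examples weight zero. Then $G^*=G$, $\delta_t=0$ and $W=N^u/N^l$. Lemma 1 with $\sigma=0$ yields $\sum_t\|r_t\|^2\le32M^2N^u/N^l$. Summing (5) and using $G\ge0$ proves the first claim.

The sequence $(\theta_t)$ does not depend on the sampled batches. Only the duration of each round does. Without replacement, a round lasts $2m$ steps. With i.i.d. batches, a sweep misses some example with probability at most $N^ue^{-\pi m}\le\frac14$. Each attempt then succeeds with probability at least $\frac12$, so a round lasts at most $4m$ steps in expectation. In both cases,

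$$\sum_{n=1}^\infty\mathbb E\|\nabla G(\vartheta_n)\|^2\le4m\sum_{t=1}^\infty\|g_t\|^2\le4mC,$$

which gives the second claim. ∎

### B.4 Proof of Theorem 3

Inequality (5) holds by Theorem 1 when the acceptance test is used, and by (2) when every update is accepted. Sum it over $t\le R$, take expectations, and apply Lemma 1. ∎

## C Lower Bounds for Pseudo-Label Methods

### C.1 Lemma of Realization

Methods in classes (a) and (b) back-propagate only vectors of the form $J^\top Jv$. The following lemma lets us design this matrix almost independently of the loss. Write $e_1$ for the first standard basis vector and $\mathbf 1$ for the all-ones vector.

**Lemma 2.** *Let $G:\mathbb R^d\to[\frac18,\frac38]$ be $C^\infty$. Let $P$ be a $C^\infty$ field of positive definite matrices with $\nabla G^\top P^{-1}\nabla G<\frac12$ everywhere. Then there are $K$ and a $C^\infty$ map $f:\mathbb R^d\to\Delta_K$, with Jacobian $J$, such that $\|f-e_1\|^2=G$ and $J^\top J=P$.*

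*Proof.* Put $g=\nabla G$. Since $g^\top P^{-1}g<4G$, the field

$$Q=\frac1G\Big(P-\frac{gg^\top}{4G}\Big)$$

is smooth and positive definite. By Nash (1956, Theorem 3), every $C^\infty$ Riemannian manifold, compact or not, has a $C^\infty$ isometric immersion into some Euclidean space. Thus there is a smooth $\varphi:\mathbb R^d\to\mathbb R^\nu$ with $J_\varphi^\top J_\varphi=Q$.

Let $K=2\nu+2$. Choose an orthonormal basis $z_0,\dots,z_{2\nu}$ of $\mathbf 1^\perp\subset\mathbb R^K$ in which $z_0$ is a positive multiple of $\mathbf 1/K-e_1$. For small $\lambda>0$, set

$$z=\sqrt{1-\nu\lambda^2}\,z_0+\lambda\sum_{j=1}^\nu\Big(\cos\frac{\varphi_j}\lambda\,z_{2j-1}+\sin\frac{\varphi_j}\lambda\,z_{2j}\Big),\qquad f=e_1+\sqrt G\,z.$$

Then $\|z\|=1$, $z^\top J_z=0$ and $J_z^\top J_z=Q$. Consequently $\|f-e_1\|^2=G$, and

$$J=\frac{zg^\top}{2\sqrt G}+\sqrt G\,J_z,\qquad J^\top J=\frac{gg^\top}{4G}+GQ=P.$$

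The entries of $f$ sum to one. Since $\|\mathbf 1/K-e_1\|^2\ge\frac34$, the compact segment $\{e_1+\sqrt t\,z_0:\frac18\le t\le\frac38\}$ lies in the relative interior of $\Delta_K$. As $\lambda\to0$, $z$ tends to $z_0$ uniformly on $\mathbb R^d$. Hence $f$ takes values in $\Delta_K$ for small $\lambda$. ∎

### C.2 Lemma of the Hard Loss

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\phi(t)=1/(1+e^{-t})$. Its derivative is positive and even, and exceeds $\frac16$ on $[-1,1]$.

Let $S\ge2$, and let $k$ be a positive multiple of $8$. Split $x\in\mathbb R^{Sk}$ into blocks $x_1,\dots,x_S\in\mathbb R^k$. Set $a_0^+=1$, $a_0^-=0$, and

$$a_s^\pm=\psi\Big(\frac4k\sum_{j=1}^k\psi(\pm x_{s,j})\Big),\qquad b_s^\pm=\frac1k\sum_{j=1}^k\phi(\pm x_{s,j}),\qquad F(x)=\sum_{s=1}^S\big(a_{s-1}^-b_s^--a_{s-1}^+b_s^+\big).$$

For a constant $\mu>0$, define

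$$x=8\mu\sqrt{Sk}\,\theta,\qquad G(\theta)=\frac14+\frac{F(x)}{8S},\qquad g=\nabla G(\theta)=\mu\sqrt{k/S}\;\nabla F(x).$$

In this appendix, $g_s$ denotes block $s$ of $g$. Call block $s$ *full* if $|x_{s,j}|\ge1$ for at least $k/2$ indices $j$. Let $s^*$ be the last block with some $|x_{s,j}|>\frac12$, or $0$ if there is none.

Put $h=k/8$. For $n=(s-1)h+j$ with $1\le s\le S$ and $0\le j<h$, let $V_n$ be the coordinate subspace spanned by all blocks before $s$ and the first $j$ coordinates of block $s$. These subspaces increase with $n$. Let $U_n=V_n+\mathbb R\mathbf 1_s$, where $\mathbf 1_s$ is the indicator vector of block $s$.

**Lemma 3.** *Let $\gamma=1/400$. There is an absolute constant $\mu\in(0,\frac1{20}]$ for which the following hold.*

1. *$G$ takes values in $[\frac18,\frac38]$, $\|\nabla^2G\|\le1$, and $\|g_s\|^2\le\gamma/S$ for every $s$.*
2. *$g_{1,1}\ne0$ everywhere. If $s$ is the first block that is not full, then $g_{s,j}^2\ge\mu^2/(36Sk)$ whenever $|x_{s,j}|<1$, and hence $\|g\|^2\ge\mu^2/(72S)$.*
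3. *$g_s=0$ for $s>s^*+1$.*
4. *If $\theta\in V_n$, then $g\in U_n$.*

*Proof.* (1) Each $a_s^\pm$ and $b_s^\pm$ lies in $[0,1]$, so $|F|\le S$. Each depends on at most one block and has first partial derivatives $O(1/k)$, hence gradient norm $O(k^{-1/2})$. Its Hessian is a diagonal matrix of norm $O(1/k)$ plus, for $a_s^\pm$, a rank-one matrix of norm $O(1/k)$.

By the product rule, each summand of $F$ has partial derivatives and Hessian norm $O(1/k)$. Summands whose indices have the same parity depend on disjoint blocks. Thus $|\partial_{s,j}F|\le C_0/k$ and $\|\nabla^2F\|\le C_0/k$ for an absolute constant $C_0\ge1$. With $\mu=1/(20C_0)$, we get $\|\nabla^2G\|\le8\mu^2C_0\le1$ and $\|g_s\|^2\le\mu^2C_0^2/S=\gamma/S$.

(2) The functions $a_s^+,b_s^+$ are nondecreasing in every coordinate, the functions $a_s^-,b_s^-$ are nonincreasing, and all are nonnegative. So every summand of $F$ is nonincreasing in every coordinate. Keeping only summand $s$ gives

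$$-\partial_{s,j}F\ge(a_{s-1}^++a_{s-1}^-)\,\phi'(x_{s,j})/k.\tag{6}$$

The right side is positive for $s=1$. If block $s-1$ is full, at least $k/4$ of its entries are $\ge1$, or at least $k/4$ are $\le-1$. Then one of $a_{s-1}^\pm$ equals $1$. In the first block that is not full, (6) therefore gives $|\partial_{s,j}F|\ge1/(6k)$ whenever $|x_{s,j}|<1$. There are more than $k/2$ such indices.

(3) For $l>s^*$, the arguments of the outer $\psi$ in $a_l^\pm$ are zero, so $a_l^\pm$ vanish near $x$. Locally, $F$ does not depend on the blocks after $s^*+1$.

(4) Let $n=(s-1)h+j$. Since $4j/k<\frac12$, the functions $a_l^\pm$ vanish near $x$ for all $l\ge s$. Hence $g_l=0$ for $l>s$, and (6) is an equality on block $s$. Because $x_{s,i}=0$ for $i>j$, the entries $g_{s,i}$ with $i>j$ are all equal. ∎

### C.3 Proof of Theorem 4

Take $S=\lfloor\mu^2/(73\epsilon)\rfloor$, with $\epsilon_0$ small enough that $S\ge8/\mu^2$. For each class we choose $k$ and a classifier with $\|f-e_1\|^2=G$ and $\|J\|\le1$ that has the following property.

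> **(∗)** If $n<(S-1)h$ and all reachable vectors lie in $V_n$, then the next back-propagated vector lies in $V_{n+1}$.

The $V_n$ are nested coordinate subspaces and $V_0=\{0\}$. By induction, every point reachable in at most $(S-1)h$ steps then has its last block equal to zero. That block is not full, so Lemma 3(2) gives $\|g\|^2\ge\mu^2/(72S)>\epsilon$. It remains to establish (∗) with $k$ of order $S$, $\sqrt S$ and $1$, respectively.

Define

$$\omega_s=4\sum_{l=\min\{s+1,S\}}^S\|x_l\|^2.$$

We use three facts about these functions:

- $\omega_s\ge1$ for $s<s^*$.
- $\omega_s\ge1$ for all $s$ if every block is full.
- $\omega_s=0$ on $V_n$ when $n=(s-1)h+j<(S-1)h$ and $0\le j<h$.

**One-Step Methods.** Take $k=8\lfloor\mu^2S/8\rfloor$. Let $D$ be the diagonal matrix with entries $D_{s,j}=\psi(x_{s,j-1}^2+\omega_s)$, where $x_{s,0}:=1$. Then $0\preceq D\preceq I$ and $\zeta:=g^\top Dg\ge g_{1,1}^2>0$. Using the BFGS formula, define the smooth field

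$$P=\frac12\Big(\frac{Dg\,g^\top D}{\zeta}+I-\frac{gg^\top}{\|g\|^2}\Big).$$

It satisfies $Pg=Dg/2$. Since $\|Dg\|^2\le\zeta$, it also satisfies $\|P\|\le1$.

Write any vector as $v=\xi g+v_\perp$ with $v_\perp\perp g$. From $\xi\zeta=\langle Dg,v\rangle-\langle Dg,v_\perp\rangle$ we obtain

$$\xi^2\zeta\le2\Big(\frac{\langle Dg,v\rangle^2}{\zeta}+\|v_\perp\|^2\Big)=4\,v^\top Pv.$$

Hence $P$ is positive definite. Moreover, $\langle g,v\rangle^2=\xi^2\|g\|^4\le(4\|g\|^4/\zeta)\,v^\top Pv$ for all $v$, so

$$g^\top P^{-1}g\le4\|g\|^4/\zeta.$$

If every block is full, then $D=I$ and the right side is $4\|g\|^2\le4\gamma<\frac12$.

Otherwise, let $s$ be the first block that is not full, and let $j$ be its first index with $|x_{s,j}|<1$. Then $D_{s,j}=1$, so $\zeta\ge\mu^2/(36Sk)$ by Lemma 3(2). Also $D$ is the identity on the blocks before $s^*$. Parts (1) and (3) of Lemma 3 give $\|g\|^2\le\zeta+2\gamma/S$ and $\zeta\le\gamma$. Therefore

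$$\frac{4\|g\|^4}{\zeta}\le8\zeta+\frac{32\gamma^2}{S^2\zeta}\le8\gamma+1152\gamma^2\frac{k}{\mu^2S}<\frac12.$$

Lemma 2 now provides a classifier with $J^\top J=P$.

To verify (∗), let $\theta\in V_n$ with $n=(s-1)h+j<(S-1)h$. The back-propagated vector is a multiple of $Pg=Dg/2$. It vanishes after block $s$ by Lemma 3(4). It vanishes at $(s,i)$ for $i\ge j+2$, because $x_{s,i-1}=\omega_s=0$. So it lies in $V_{n+1}$.

**Resetting Methods.** Take $k=8\lfloor\sqrt S/8\rfloor$. Let $\Lambda$ be the symmetric tridiagonal $k\times k$ matrix with

$$v^\top\Lambda v=v_1^2+\sum_{j=2}^k(v_j-v_{j-1})^2.$$

Then $\Lambda\mathbf 1=e_1$ and $\Lambda\preceq4I$. The Cauchy–Schwarz inequality gives $v_j^2\le k\,v^\top\Lambda v$ for each $j$, so $\Lambda\succeq k^{-2}I$.

Let $P$ be block diagonal with blocks $P_s=\frac15\big(\Lambda+\psi(\omega_s)I\big)$. This field is smooth, and $I/(5k^2)\preceq P\preceq I$. For $s<s^*$ we have $P_s\succeq I/5$. At most two other blocks of $g$ are nonzero, by Lemma 3(3). Hence

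$$g^\top P^{-1}g\le5\gamma+2\cdot5k^2\frac\gamma S\le15\gamma<\frac12,$$

and Lemma 2 applies.

To verify (∗), note that the back-propagated vector is $2P(\theta)v$, where $\theta\in V_n$ and, by Lemma 3(4), $v\in U_n$. With $n=(s-1)h+j$, the block $P_s(\theta)$ equals $\Lambda/5$. It maps the span of the first $j$ coordinates into the span of the first $j+1$, and it maps $\mathbf 1$ to $e_1/5$. Since $P$ is block diagonal, $P(\theta)v\in V_{n+1}$.

**Unrestricted Methods.** Take $k=8$ and $f=\big(1-\sqrt{G/2},\ \sqrt{G/2}\big)$. Then $\|f-e_1\|^2=G$ and $\|J\|^2=\|g\|^2/(4G)\le2\gamma\le1$. Every vector $J^\top u$ is a multiple of $g$. Since $h=1$, Lemma 3(4) gives $g\in U_n\subseteq V_{n+1}$ for $\theta\in V_n$, which is (∗).

In the three cases, $(S-1)k/8$ is at least an absolute constant times $\epsilon^{-2}$, $\epsilon^{-3/2}$ and $\epsilon^{-1}$, respectively. ∎
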